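# Robust-to-Dynamics Linear Programming with Spectral Radius Bounded Away from One: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the problem of minimizing a linear function over the points whose trajectories under $x_{k+1}=Gx_k$ never leave a given polytope. The polytope contains the origin in its interior, and the spectral radius $\rho(G)$ is less than one. Ahmadi and Günlük stated in 2015 that this problem is solvable in polynomial time. That statement is false as printed: we show that the optimal value can have exponentially many digits in dimension two, and that it is NP-hard to approximate to a small additive error in general dimension. Their later journal paper claims polynomial time when $\rho(G)$ is at most a constant less than one. We give a short proof of that theorem, with running time polynomial in the input size and $1/(1-\rho(G))$. One application of the Cayley–Hamilton theorem to a power of $G$ replaces the Lyapunov equation and the ellipsoids of the earlier proofs.**

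***Index Terms*— Linear programming, invariant sets, Cayley–Hamilton theorem, computational complexity.**

## I. Introduction

A decision that is feasible today may become infeasible once it is moved by a dynamical system. Robust-to-dynamics optimization, introduced by Ahmadi and Günlük [1], asks for the best decision for which this never happens. Its basic case, *robust to linear dynamics linear programming* (R-LD-LP), has two ingredients:

1) a linear program (LP) $\min\{c^Tx : x\in P\}$, where $P=\{x\in\mathbb{R}^n : Ax\le b\}$ and $A$ has $m$ rows;
2) a linear system $x_{k+1}=Gx_k$.

The problem is

$$\min_x\{c^Tx : G^kx\in P,\ k=0,1,2,\ldots\}. \tag{1}$$

Throughout, we make the assumptions of [1]:

**(A)** $P$ is bounded, the origin is in its interior, and $\rho(G)<1$.

The main theorem of [1] (Theorem 3.1 there) asserts that (1) can be solved in polynomial time under (A). Its proof computes an integer $r$ such that the constraints with $k>r$ are redundant, and then solves the remaining LP. However, $r$ is only shown to have polynomially many *digits*, while the LP has $m(r+1)$ rows. The journal version [2, Theorem 2.7] makes two more limited claims under (A): such an $r$ can be computed in polynomial time, and (1) can be solved in polynomial time if $\rho(G)\le\rho^*$ for a fixed $\rho^*<1$.

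Our goal is a simpler proof of both claims of [2] in full. We do not prove the unrestricted statement of [1], because it is false. Section IV gives an unconditional counterexample, and shows that even the decision version is NP-hard under (A).

That finitely many constraints suffice goes back to Gilbert and Tan [3]. The proofs in [1] and [2] solve a Lyapunov equation, fit one ellipsoid inside $P$ and another around it, and estimate how fast the outer one shrinks. The closest work to ours is by Ossareh and Kolmanovsky [4]. They observe that the later constraints are redundant once a power of $G$ is a combination of lower powers with small coefficients. They find such a combination by reducing $G^k$ modulo the characteristic polynomial of $G$, with a convergence argument that gives no rate.

We keep their criterion, but use the characteristic polynomial of a power $G^q$, whose coefficients can be bounded in one line. This estimate is also known; Bochi [5, Section 1] uses it to prove Gelfand's formula. Our contribution to the positive result is to combine the two ideas, which gives an explicit bound on $r$.

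## II. Truncating the infinite linear program

Define

$$\mathcal{S}:=\bigcap_{k=0}^{\infty}\{x : G^kx\in P\},\qquad \mathcal{S}_r:=\bigcap_{k=0}^{r}\{x : G^kx\in P\}.$$

The feasible set $\mathcal{S}$ is compact and contains the origin, so (1) has an optimal solution.

Since the origin is interior to $P$, we have $b_i>0$ for each nonzero row $a_i^T$ of $A$. After deleting zero rows and rescaling the others, we may assume that $b$ is the all-ones vector. Let

$$M:=\max\Big\{1,\ -\min_{x\in P}a_1^Tx,\ \ldots,\ -\min_{x\in P}a_m^Tx\Big\}. \tag{2}$$

This number is finite because $P$ is bounded. All we need to know about $P$ is that

$$\|Ax\|_\infty\le 1\ \Longrightarrow\ x\in P\ \Longrightarrow\ \|Ax\|_\infty\le M. \tag{3}$$

Two questions guide what follows:

1) How large must $r$ be to ensure that $\mathcal{S}=\mathcal{S}_r$?
2) When does this lead to a polynomial-time algorithm?

### A. Two structural lemmas

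The first lemma is the criterion of [4, Theorem 1], in the form that we need.

*Lemma 2.1:* Let $q$ be a positive integer, and write $\det(tI-G^q)=t^n+p_1t^{n-1}+\cdots+p_n$. If

$$|p_1|+\cdots+|p_n|\le 1/M, \tag{4}$$

then $\mathcal{S}=\mathcal{S}_{nq-1}$.

*Proof:* Let $x\in\mathcal{S}_{nq-1}$ and $x_k=G^kx$. The Cayley–Hamilton theorem for $G^q$ gives

$$x_k=-\sum_{j=1}^n p_j\,x_{k-jq}\qquad\text{for all } k\ge nq.$$

If $k\ge nq$ and $x_0,\ldots,x_{k-1}\in P$, then (3) and (4) yield $\|Ax_k\|_\infty\le M\sum_j|p_j|\le1$, so $x_k\in P$. By induction, $x\in\mathcal{S}$. The reverse inclusion holds by definition. ∎

The second lemma says how soon (4) is met.

*Lemma 2.2:* If $\rho(G)\le 1-1/N$ for a positive integer $N$, then (4) holds for $q=N\lceil\log_2(2nM)\rceil$.

*Proof:* Since $(1-1/N)^N\le 1/2$, each eigenvalue of $G^q$ has modulus at most $1/(2nM)$. Up to sign, $p_j$ is a sum of $\binom nj\le n^j$ products of $j$ such eigenvalues. Hence $|p_j|\le(2M)^{-j}\le 2^{-j}/M$. Summing over $j$ gives (4). ∎

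Together, the lemmas show that whenever $\rho(G)\le 1-1/N$,

$$\mathcal{S}=\mathcal{S}_r\qquad\text{for}\qquad r=nN\lceil\log_2(2nM)\rceil. \tag{5}$$

This bound does not depend on the norm of $G$ or on its eigenvectors. If $P$ is symmetric about the origin, then $M=1$ and it does not depend on $P$ either.

*Example 2.1:* In [1, Example 2.1], the polytope is given by $x_1\ge-1$, $|x_2|\le1$, $x_1+x_2\le3$, and

$$G=\begin{bmatrix}0.6&-0.4\\0.8&0.5\end{bmatrix}.$$

Here $M=4$. For $q=6$ we find $p_1=-0.034569$ and $p_2=0.62^6<0.057$, so (4) holds and $\mathcal{S}=\mathcal{S}_{11}$. The test is conservative, since in fact $\mathcal{S}=\mathcal{S}_2$ [2, Example 2.2].

## III. The algorithm

From now on the data are rational, and $\sigma$ denotes the bit size of $(A,b,c,G)$. To *solve* (1) is to output its optimal value and an optimal solution as fractions written in binary. We use two standard facts [6]: rational LPs can be solved in polynomial time, and rational determinants can be computed in polynomial time. By interpolation, the same is true of characteristic polynomials.

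*Theorem 3.1:* Suppose that (A) holds.

(i) R-LD-LP can be solved in time polynomial in $\sigma$ and $1/(1-\rho(G))$. In particular, for each fixed $\rho^*<1$, the instances with $\rho(G)\le\rho^*$ can be solved in polynomial time.

(ii) An integer $r$ with $\mathcal{S}=\mathcal{S}_r$ can be computed, in binary, in time polynomial in $\sigma$ alone.

*Proof:* (i) The algorithm has three steps:

- Compute $M$ by solving the $m$ LPs in (2).
- Try $q=1,2,\ldots$ until (4) holds.
- Minimize $c^Tx$ over $\mathcal{S}_{nq-1}$.

It is correct by Lemma 2.1. The first step takes polynomial time, so $\log M$ is polynomially bounded in $\sigma$. By Lemma 2.2, the second step stops with

$$q\le\Big\lceil\frac1{1-\rho(G)}\Big\rceil\,\lceil\log_2(2nM)\rceil.$$

Let $D$ be the product of the denominators of the entries of $G$. Then $G^k=(DG)^k/D^k$ with $DG$ integral, so $G^k$ can be computed in time polynomial in $\sigma$ and $k$. The last LP has $mnq$ rows. Hence the second and third steps take time polynomial in $\sigma$ and $q$.

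(ii) By (5), it suffices to show that $\rho:=\rho(G)\le1-1/N$ for $N=(2D^2)^{n^2}$, an integer with polynomially many digits. Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $G$. The Kronecker product $G\otimes G$ has eigenvalues $\lambda_i\lambda_j$, so $D^2(I-G\otimes G)$ is a nonsingular integer matrix of order $n^2$. Therefore

$$1\le D^{2n^2}\prod_{i,j}|1-\lambda_i\lambda_j|.$$

As $G$ is real, its spectrum is closed under conjugation, so one factor equals $1-\rho^2\le2(1-\rho)$. Every other factor is at most $2$. Thus $1\le N(1-\rho)$. ∎

This proves both claims of [2, Theorem 2.7]. Part (i) also gives polynomial time when $1-\rho(G)\ge\sigma^{-d}$ for a fixed $d$, and the algorithm needs no advance bound on $\rho(G)$.

## IV. Why the spectral radius must be restricted

This section is not needed for Theorem 3.1. It shows that the dependence on $1/(1-\rho(G))$ in part (i) cannot be removed. The first obstacle is the length of the answer.

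*Theorem 4.1:* For an integer $K\ge4$, consider the instance

$$P=[-1,1]^2,\qquad c=\begin{bmatrix}0\\-1\end{bmatrix},\qquad G=\frac{K}{K+1}\begin{bmatrix}1&1\\0&1\end{bmatrix},$$

which satisfies (A) and has size $O(\log K)$. Its optimal value, which equals $-x_2$ at every optimal solution $x$, is a rational number whose denominator in lowest terms exceeds $K^{K/2}$. Moreover, $\mathcal{S}_r\ne\mathcal{S}$ for all $r\le K/2$.

*Proof:* Let $\mu=1+1/K$. Then $G^kx=\mu^{-k}(x_1+kx_2,\ x_2)^T$. So a point $x\in P$ is feasible if and only if

$$|x_1+kx_2|\le\mu^k\qquad\text{for all }k\ge1. \tag{6}$$

Let $f(k)=(1+\mu^k)/k$. Since $f(k)\to\infty$, its minimum $v$ over the positive integers is attained at some $k^*$. We have

$$0<v\le f(K)<\frac{1+e}{K}<\frac4K\le1.$$

Every feasible $x$ has $x_1\ge-1$, and so $x_2\le v$ by (6). The point $(-1,v)^T$ lies in $P$ and satisfies (6). Hence the optimal value is $-v$.

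For $k\le K/2$ we have $f(k)>2/k\ge4/K>v$. Thus $k^*>K/2$. Now

$$v=\frac{K^{k^*}+(K+1)^{k^*}}{k^*K^{k^*}},$$

and the numerator is coprime to $K$. The reduced denominator is therefore a multiple of $K^{k^*}$.

Finally, the point $(-1,4/K)^T\in P$ satisfies the inequalities in (6) with $k\le K/2$. It is not in $\mathcal{S}$, because $4/K>v$. ∎

No algorithm can write this answer down in polynomial time, so [1, Theorem 3.1] is false as stated. On this family, (5) gives $r=4(K+1)$, which is optimal up to a constant factor.

One might still hope to compare the optimal value with a threshold, or to approximate it, in polynomial time. The next theorem rules out both unless $\mathrm{P}=\mathrm{NP}$. It uses the encoding of truth assignments by primes due to Stockmeyer and Meyer [7], which Blondel and Portier [8] applied to linear recurrences. Testing membership in $\mathcal{S}$ is shown to be NP-hard in [2, Theorem 2.1], but on instances that do not satisfy (A).

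*Theorem 4.2:* For instances that satisfy (A), with the dimension $n$ part of the input, it is NP-hard to decide whether the optimal value equals $-n$ or is at least $-n+\frac12$. In particular, it is NP-hard to approximate the optimal value with additive error less than $\frac14$.

*Proof:* We reduce from 3SAT. Take a formula with $s$ variables and $\ell\ge2$ clauses. Assign the first $s$ primes to the variables, and let $T$ be their product. An integer $k\ge0$ encodes the assignment in which a variable is true exactly when its prime divides $k$. Every assignment is encoded by some $k\le T$. Let $u(k)$ be the number of clauses that this assignment violates.

For a clause $C$, let $L_C$ be the product of the primes of its variables. Whether $k$ satisfies $C$ depends only on $k$ modulo $L_C$. We use one coordinate for each pair $(C,j)$ with $j\in\mathbb{Z}/L_C\mathbb{Z}$. The $s$-th prime is $O(s\log s)$, so the dimension $n=\sum_CL_C$ is polynomially bounded.

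Let $z_{C,j}=1$ if $j$ satisfies $C$, and $z_{C,j}=-1$ otherwise. Define a permutation matrix $\Pi$ and a vector $a$ by

$$(\Pi x)_{C,j}=x_{C,j+1},\qquad a^Tx=\sum_Cx_{C,0}.$$

Then $a^T\Pi^kz=\ell-2u(k)$. Our instance is

$$P=\{x\in[-1,1]^n : a^Tx\le\ell-1\},\qquad c=-z,\qquad G=\Big(1-\frac1{2\ell T}\Big)\Pi.$$

It satisfies (A) and can be built in polynomial time. Note that

$$n+c^Tx=\|z-x\|_1\qquad\text{for all }x\in[-1,1]^n. \tag{7}$$

- **The formula is unsatisfiable.** Then $u(k)\ge1$, and so $a^TG^kz\le\ell-2$, for all $k$. Also $G^kz\in[-1,1]^n$. Hence $z\in\mathcal{S}$, and the optimal value is $-n$ by (7).

- **The formula is satisfiable.** Choose $k\le T$ with $u(k)=0$. Bernoulli's inequality gives
$$a^TG^kz=\ell\Big(1-\frac1{2\ell T}\Big)^k\ge\ell-\frac12.$$
Every $x\in\mathcal{S}$ satisfies $a^TG^kx\le\ell-1$, and the entries of $a^TG^k$ lie in $[0,1]$. By (7),
$$\tfrac12\le a^TG^k(z-x)\le\|z-x\|_1=n+c^Tx.$$
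So the optimal value is at least $-n+\frac12$. ∎
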